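# A Direct Proof of the Interval Formula behind Interventional SHAP for Piecewise Linear Regression Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exact SHAP values of tree-based models can be computed efficiently because the underlying games are sums of simple pieces. Zern, Broelemann, and Kasneci (2023) gave a closed formula for all Shapley interaction indices of such a piece, the indicator function of an interval of feature sets. From it they derived algorithms for piecewise linear regression trees. We prove their formula in a few lines from the definition of the index. For an interval with one element, the formula is the definition. Any larger interval splits into two halves, and the values for the halves add up correctly. No transform, binomial sum, integral, random ordering or reduced game is needed. We also recover the formulas for linear leaves, for interactions of every order, and the runtime bounds.

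## 1 Introduction

Tree ensembles are among the most widely used models for tabular data, and their predictions are commonly explained by SHAP values (Lundberg and Lee 2017). These treat the features as the players of a cooperative game. SHAP interaction values extend the attribution from single features to groups of features.

Both quantities are defined by sums over exponentially many feature sets. For decision trees, the interventional TreeSHAP algorithm evaluates these sums in polynomial time (Lundberg et al. 2020). Zern, Broelemann, and Kasneci (2023) extended it to trees with linear models at the leaves and showed how to aggregate the background data in advance.

Their method rests on one theorem, their Proposition 1. The feature sets that lead to a given leaf form an interval $\{S : A\subseteq S\subseteq B\}$, and every Shapley interaction index of its indicator function is zero or a signed ratio of factorials. Their proof expands the indicator in the Möbius basis, applies the Möbius form of the index, and evaluates an alternating binomial sum by induction.

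In this work, we observe that the ratios of factorials in the answer already occur as the weights in the definition. One addition of fractions then carries the formula from single sets to all intervals.

### 1.1 Contribution

The main results below are due to Zern, Broelemann, and Kasneci (2023). We contribute a simpler derivation:

1. We prove the interval formula, for all intervals and all interaction orders, without auxiliary lemmas or cited results.
2. We state its consequence for linear leaves in three cases that hold for every order. They contain the nine original cases for orders one and two.
3. For completeness, we deduce the original runtime bounds, with and without aggregated background data.

Section 2 fixes the definitions, and Section 3 states the results. Section 4 compares the proof with the other available arguments, and Section 5 concludes. The proofs are in Appendix A.

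### 1.2 Related Work

**Shapley Values of Tree Leaves** The argument closest to ours is that of Laberge and Pequignot (2022) for single features. They show that deleting a dummy player leaves the Shapley values of the other players unchanged, and thereby reduce the game of a leaf to its relevant features. Their deletion lemma uses the same weight recurrence as our proof. Nadel and Wettenstein (2025) also remove dummy players, and they treat pairs by a case distinction.

For interactions of arbitrary order, Thies et al. (2026) extend the Möbius argument to a larger class of indices. Witter et al. (2026) sum the defining coefficients over an interval, which gives a binomial sum for single features, and they cite the interval formula for interactions.

**Representations of Interaction Indices** The Shapley value is an average over orderings of the players (Shapley 1953). It is also an integral of a derivative of the multilinear extension (Owen 1972), and so is the interaction index (Grabisch, Marichal, and Roubens 2000). Wettenstein, Mitchell, and Yu (2026) apply such integrals to path-dependent tree games. The interval formula can be derived from either representation.

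The identities that we combine are all known. The single-sum form (2) of the definition is used by Fumagalli et al. (2023). The splitting rule (5) drives the tree traversal of Zern, Broelemann, and Kasneci (2023), although it does not enter their proof. The recurrence (6) is the rule of Leibniz's harmonic triangle and is familiar from the theory of semivalues (Dubey, Neyman, and Weber 1981).

## 2 Preliminaries

This section contains the definitions on which the proofs rely.

**Notation** The features are $N=\{1,\dots,n\}$. For $A,B\subseteq N$, let $[A,B]=\{S: A\subseteq S\subseteq B\}$, and let $\mathbf 1_{[A,B]}\colon 2^N\to\{0,1\}$ be its indicator function. If $A\subseteq B$, we call the elements of $B\setminus A$ the *free features* of the interval. For integers $a,b\ge 0$, put

$$\omega_{a,b}=\frac{a!\,b!}{(a+b+1)!}=\frac1{a+b+1}\binom{a+b}{a}^{-1}.$$

### 2.1 Shapley Interaction Indices

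The Shapley interaction index (Grabisch 1997) of a set $U\subseteq N$ in a game $v\colon 2^N\to\mathbb R$ is defined by

$$\phi_U(v)=\sum_{S\subseteq N\setminus U}\omega_{|S|,\,n-|U|-|S|}\sum_{T\subseteq U}(-1)^{|U|-|T|}\,v(S\cup T). \tag{1}$$

It is linear in $v$, and for $U=\{i\}$ it is the Shapley value of $i$. Every $R\subseteq N$ occurs exactly once as $S\cup T$, namely for $S=R\setminus U$ and $T=R\cap U$. Hence the definition reads

$$\phi_U(v)=\sum_{R\subseteq N}(-1)^{|U\setminus R|}\;\omega_{|R\setminus U|,\,|N\setminus(R\cup U)|}\;v(R). \tag{2}$$

### 2.2 Interventional SHAP Values

Let $f\colon\mathbb R^n\to\mathbb R$ be a model, $x$ the instance to be explained, and $D$ a finite nonempty background dataset. For $r\in\mathbb R^n$, let $z(x,r,S)$ be the point that agrees with $x$ on $S$ and with $r$ elsewhere. The interventional game is

$$v_{\mathrm{intv}}(S)=\frac1{|D|}\sum_{r\in D}f\big(z(x,r,S)\big). \tag{3}$$

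The numbers $\phi_U(v_{\mathrm{intv}})$ are the SHAP values for $|U|=1$ and the SHAP interaction values for $|U|=2$.

## 3 Framework

Subsection 3.1 states the interval formula and its extension to linear games. Subsections 3.2 and 3.3 apply them to trees, and Subsection 3.4 discusses the runtime and other indices.

### 3.1 Splitting Intervals

Fix $U\subseteq N$. To an interval with $A\subseteq B\subseteq N$ we attach the *parameters*

$$\varepsilon=(-1)^{|U\setminus B|},\qquad a=|A\setminus U|,\qquad b=|N\setminus(B\cup U)|. \tag{4}$$

The proof matches two identities. First, a set either contains a given free feature $i$ or does not, so

$$\mathbf 1_{[A\cup\{i\},B]}+\mathbf 1_{[A,B\setminus\{i\}]}=\mathbf 1_{[A,B]}. \tag{5}$$

Second, the weights satisfy

$$\omega_{a+1,b}+\omega_{a,b+1}=\frac{a!\,b!\,\big((a+1)+(b+1)\big)}{(a+b+2)!}=\omega_{a,b}. \tag{6}$$

**Proposition 1** (Zern, Broelemann, and Kasneci 2023)**.** *For all $U\subseteq N$ and $A\subseteq B\subseteq N$,*

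$$\phi_U(\mathbf 1_{[A,B]})=\begin{cases}\varepsilon\,\omega_{a,b}&\text{if } U\cap(B\setminus A)=\emptyset,\\ 0&\text{otherwise.}\end{cases} \tag{7}$$

This is exactly the original statement. The first case means $U\subseteq A\cup(N\setminus B)$, and then $a=|A|-|B\cap U|$, which is how the first subscript is written there.

Linear leaves are covered by the following consequence. The appendix proves both statements.

**Corollary 1.** *Let $U\subseteq N$, $A\subseteq B\subseteq N$ and $v(S)=\mu_0+\sum_{j\in S}\mu_j$. Then*

$$\phi_U(v\cdot\mathbf 1_{[A,B]})=\varepsilon\cdot\begin{cases}v(A)\,\omega_{a,b}+\big(v(B)-v(A)\big)\,\omega_{a+1,b}&\text{if } U\cap(B\setminus A)=\emptyset,\\ \mu_j\,\omega_{a,b}&\text{if } U\cap(B\setminus A)=\{j\},\\ 0&\text{if } |U\cap(B\setminus A)|\ge2.\end{cases} \tag{8}$$

Taking $|U|=1$ and $|U|=2$ gives equations (14a) and (14b) of the original paper, where $v(A)$ and $v(B)-v(A)$ are called $\sigma_A$ and $\sigma_{B\setminus A}$.

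### 3.2 Intervals of a Tree

Let $f$ be a binary tree in which each inner node tests one feature and each leaf $\nu$ holds a model $f_\nu(y)=\langle w_\nu,y\rangle+\beta_\nu$. Let $P_\nu$ be the set of features tested on the path to $\nu$. For $y\in\mathbb R^n$, define

$$M_\nu(y)=\{i\in P_\nu: y_i\text{ violates a condition on the path to }\nu\}.$$

These sets encode the decision patterns of Nadel and Wettenstein (2025), with repeated features merged as in Wettenstein, Nadel, and Boker (2026).

The point $z(x,r,S)$ reaches $\nu$ exactly when none of its coordinates violates a condition. This means that $S$ contains $M_\nu(r)$ and avoids $M_\nu(x)$. Therefore

$$v_{\mathrm{intv}}=\frac1{|D|}\sum_{r\in D}\ \sum_{\text{leaves }\nu}v_{\nu,r}\cdot\mathbf 1_{[M_\nu(r),\,N\setminus M_\nu(x)]}, \tag{9}$$

where

$$v_{\nu,r}(S)=f_\nu\big(z(x,r,S)\big)=f_\nu(r)+\sum_{j\in S}w_{\nu,j}(x_j-r_j).$$

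Terms with an empty interval vanish, and Corollary 1 evaluates all others. Ensembles follow by linearity.

### 3.3 Grouping Background Data

In (9), the lower end of each interval does not depend on $x$. The background points can thus be grouped once for all instances. Put

$$D_{\nu,A}=\{r\in D: M_\nu(r)=A\},$$

and let $\bar r_{\nu,A}$ be the mean of this group if it is nonempty. Since $v_{\nu,r}$ is affine in $r$, we obtain

$$v_{\mathrm{intv}}=\sum_{\text{leaves }\nu}\ \sum_{A\subseteq P_\nu\setminus M_\nu(x)}\frac{|D_{\nu,A}|}{|D|}\;v_{\nu,\bar r_{\nu,A}}\cdot\mathbf 1_{[A,\,N\setminus M_\nu(x)]}, \tag{10}$$

where empty groups are skipped. This is the aggregation of Zern, Broelemann, and Kasneci (2023), with one table per leaf in place of their quadtree.

### 3.4 Discussion

**Computational Complexity** We charge unit cost for arithmetic, split tests, array accesses and operations on bit masks of length at most the tree depth. As in the original bounds, the zero-initialization of tables and outputs is not charged.

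**Corollary 2.** *For a tree with $l$ nodes and depth $d\ge1$, the exact interventional SHAP values and interaction values of $m$ instances can be computed within the following bounds.*

| Leaves | Formula | SHAP values | Interaction values |
|---|---|---|---|
| constant | (9) | $O(\lvert D\rvert\,ldm)$ | $O(\lvert D\rvert\,ld^2m)$ |
| constant | (10) | $O(\lvert D\rvert\,l+3^ddm)$ | $O(\lvert D\rvert\,l+3^dd^2m)$ |
| linear | (9) | $O(\lvert D\rvert\,lnm)$ | $O(\lvert D\rvert\,ldnm)$ |
| linear | (10) | $O(\lvert D\rvert\,ln+3^dnm)$ | $O(\lvert D\rvert\,ln+3^ddnm)$ |

These are the bounds that the original paper states for its Algorithms 1–3.

**Other Indices** The proof of Proposition 1 uses no property of the weights except (6). Suppose that the weights in (1) are replaced by arbitrary numbers $p_{a,b}$ with $a+b=n-|U|$. Extend them to smaller $a+b$ by $p_{a,b}=p_{a+1,b}+p_{a,b+1}$. Then (7) holds with $p$ in place of $\omega$. For the Banzhaf interaction index, this gives $p_{a,b}=2^{-a-b}$. Thies et al. (2026) treat such indices through their Möbius weights.

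## 4 Evaluation

We compare what each argument has to establish when it starts from definition (1), and then illustrate the formulas on a small case.

### 4.1 Comparison of Proofs

| Argument | Auxiliary object | Steps required |
|---|---|---|
| Möbius expansion (original proof) | Möbius transform | Möbius form of $\phi_U$; expansion of $\mathbf 1_{[A,B]}$; an alternating binomial identity, by induction; reindexing of the sum |
| Diagonal integral | Multilinear extension | Beta integral; integral form of $\phi_U$; derivative of the extension of $\mathbf 1_{[A,B]}$ |
| Random ordering | Orderings with $U$ merged into one player | Weights as probabilities; discrete derivative of $\mathbf 1_{[A,B]}$; uniformity of the induced ordering on a subset; count of favorable orderings |
| Dummy removal | Games on smaller player sets | Identity (6); a deletion lemma for general games; induction over the dummies; evaluation of the reduced game |
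| This work | None | Identity (6); one induction along (5) |

The integral and ordering arguments are short once their representations of $\phi_U$ are granted. Our proof needs neither representation.

Dummy removal is the nearest competitor, and the gain over it is the smallest. It applies (6) inside a sum over all coalitions in order to compare games on different player sets. We keep $N$ and $U$ fixed and apply (6) to two numbers. The deletion lemma and the reduced game disappear, and all orders are treated at once.

### 4.2 A Worked Example

Let $n=4$, $A=\{1\}$, $B=\{1,3,4\}$ and $U=\{1\}$. The interval has four elements. The induction adds their coefficients in (2) in pairs:

$$(\omega_{2,1}+\omega_{1,2})+(\omega_{1,2}+\omega_{0,3})=\omega_{1,1}+\omega_{0,2}=\omega_{0,1}=\tfrac12 .$$

For the game $v\cdot\mathbf 1_{[A,B]}$ with $v(S)=|S|$, the definition gives $\frac3{12}+\frac2{12}+\frac2{12}+\frac14=\frac56$. Corollary 1 gives the same value, $\omega_{0,1}+2\,\omega_{1,1}=\frac56$.

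## 5 Conclusion

We have proved the interval formula of Zern, Broelemann, and Kasneci directly from the definition of the Shapley interaction index. The rule by which their algorithm splits intervals also proves the formula that it evaluates, because the Shapley weights split in the same way. The formulas for linear leaves and the runtime bounds follow without loss.

## A Proofs

We prove the three statements in the order in which they appear.

*Proof of Proposition 1.* Suppose first that $U$ contains a free feature $i$. For each $R\subseteq N\setminus\{i\}$, the sets $R$ and $R\cup\{i\}$ lie both inside or both outside $[A,B]$, and their coefficients in (2) are opposite. So the sum is $0$.

Now let $U$ contain no free feature, and use induction on $|B\setminus A|$. If $A=B$, only the term $R=A$ remains in (2), and it equals $\varepsilon\,\omega_{a,b}$. Otherwise, split the interval by (5) at a free feature $i$. Both halves have fewer free features, none of them in $U$. As $i\notin U$, their parameters are $(\varepsilon,a+1,b)$ and $(\varepsilon,a,b+1)$. Hence

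$$\phi_U(\mathbf 1_{[A,B]})=\varepsilon\,\omega_{a+1,b}+\varepsilon\,\omega_{a,b+1}\overset{(6)}{=}\varepsilon\,\omega_{a,b}.\qquad\square$$

*Proof of Corollary 1.* For $S\in[A,B]$ we have $v(S)=v(A)+\sum_{j\in S\setminus A}\mu_j$, so

$$v\cdot\mathbf 1_{[A,B]}=v(A)\,\mathbf 1_{[A,B]}+\sum_{j\in B\setminus A}\mu_j\,\mathbf 1_{[A\cup\{j\},B]}.$$

By Proposition 1, only intervals with no free feature in $U$ contribute.

- If $U\cap(B\setminus A)=\emptyset$, all intervals qualify. Those in the sum have parameters $(\varepsilon,a+1,b)$, and their coefficients add up to $v(B)-v(A)$.
- If $U\cap(B\setminus A)=\{j\}$, only $[A\cup\{j\},B]$ qualifies. Its parameters are $(\varepsilon,a,b)$, because $j\in U$.
- If $|U\cap(B\setminus A)|\ge2$, no interval qualifies. $\square$

*Proof of Corollary 2.* We apply Corollary 1 to each term of (9) or (10), which gives the exact values. It remains to count operations.

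*Traversals.* Number the distinct features on each path by first appearance, and store subsets of $P_\nu$ as bit masks. A depth-first traversal maintains this numbering, the list of path features and the mask of violated features with $O(1)$ work per edge. It therefore yields $M_\nu(y)$ for all leaves in time $O(l)$. Using the masks as table indices, we obtain all group sizes in time $O(|D|\,l)$. For linear leaves we also store the sum of each group, in time $O(|D|\,ln)$.

*Cost per term.* Every feature that is not free lies in $P_\nu$, and $|P_\nu|\le\min(d,n)$. For a constant leaf, only sets $U\subseteq P_\nu$ contribute. This costs $O(d)$ for single features and $O(d^2)$ for pairs. For a linear leaf, the group mean, the coefficients $\mu_j$ and the values $v(A)$ and $v(B)$ take time $O(n)$. Each index then takes time $O(1)$, using a table of $O(d)$ factorials. Pairs of free features contribute nothing, so the cost is $O(n)$ for single features and $O(dn)$ for pairs.

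*Number of terms.* The sum (9) has at most $|D|\,l$ terms. For (10), let $k_\nu$ be the number of edges on the path to $\nu$ whose condition $x$ satisfies. Then $|P_\nu\setminus M_\nu(x)|\le k_\nu$, so there are at most $K=\sum_\nu 2^{k_\nu}$ terms, counting empty groups. A tree that is a single leaf has $K=1$. In any other tree, $x$ satisfies exactly one of the two edges at the root, so $K=2K'+K''$, where $K'$ and $K''$ are the corresponding sums for the two subtrees. By induction, $K\le3^d$.

Finally, $l<2^{d+1}$, so the traversal for $x$ costs $O(3^d)$. Multiplying the number of terms by the cost per term and by $m$, and adding the cost of grouping for (10), gives the table. $\square$

## References

Dubey, P.; Neyman, A.; and Weber, R. J. 1981. Value Theory Without Efficiency. *Mathematics of Operations Research*, 6(1): 122–128.

Fumagalli, F.; Muschalik, M.; Kolpaczki, P.; Hüllermeier, E.; and Hammer, B. 2023. SHAP-IQ: Unified Approximation of Any-Order Shapley Interactions. *Advances in Neural Information Processing Systems*, 36.

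Grabisch, M. 1997. K-order additive discrete fuzzy measures and their representation. *Fuzzy Sets and Systems*, 92(2): 167–189.

Grabisch, M.; Marichal, J.-L.; and Roubens, M. 2000. Equivalent Representations of Set Functions. *Mathematics of Operations Research*, 25(2): 157–178.

Laberge, G.; and Pequignot, Y. 2022. Understanding Interventional TreeSHAP: How and Why it Works. arXiv:2209.15123.

Lundberg, S. M.; Erion, G.; Chen, H.; DeGrave, A.; Prutkin, J. M.; Nair, B.; Katz, R.; Himmelfarb, J.; Bansal, N.; and Lee, S.-I. 2020. From local explanations to global understanding with explainable AI for trees. *Nature Machine Intelligence*, 2(1): 56–67.

Lundberg, S. M.; and Lee, S.-I. 2017. A unified approach to interpreting model predictions. *Advances in Neural Information Processing Systems*, 30.

Nadel, A.; and Wettenstein, R. 2025. From Decision Trees to Boolean Logic: A Fast and Unified SHAP Algorithm. arXiv:2511.09376.

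Owen, G. 1972. Multilinear Extensions of Games. *Management Science*, 18(5, Part 2): 64–79.

Shapley, L. S. 1953. A value for n-person games. *Contributions to the Theory of Games*, 2(28): 307–317.

Thies, S. M. A. R.; Baniecki, H.; Witter, R. T.; Hüllermeier, E.; Muschalik, M.; and Fumagalli, F. 2026. Proxy-Based Approximation of Shapley and Banzhaf Interactions. arXiv:2605.22738.

Wettenstein, R.; Mitchell, R.; and Yu, P. 2026. Quadrature-TreeSHAP: Depth-Independent TreeSHAP and Shapley Interactions. arXiv:2605.04497.

Wettenstein, R.; Nadel, A.; and Boker, U. 2026. WOODELF-HD: Efficient Background SHAP for High-Depth Decision Trees. arXiv:2604.10569.

Witter, R. T.; Parafita, Á.; Garriga, T.; Muschalik, M.; Fumagalli, F.; Brando, A.; and Rosenblatt, L. 2026. Exactly Computing do-Shapley Values. arXiv:2602.07203.

Zern, A.; Broelemann, K.; and Kasneci, G. 2023. Interventional SHAP Values and Interaction Values for Piecewise Linear Regression Trees. *Proceedings of the AAAI Conference on Artificial Intelligence*, 37(9): 11164–11173.
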